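# Central limit theorems for operator scaling in functional principal component regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functional principal component regression (FPCR) estimator has no nondegenerate limit under scalar normalization. Yeon (2026) obtained Gaussian approximations by multiplying it by the square root of the sample covariance operator, but the resulting statistic has a random center and no limit law. We prove a root-$n$ central limit theorem around the fixed parameter $\Gamma^{1/2}\beta$, for every slope $\beta$ and every injective covariance operator $\Gamma$. No eigengap, decay or smoothness condition is used. We assume that the regressor has bounded kurtosis in all directions and that the error is independent of it with finite variance. The truncation level is chosen from the data.

In general, the convergence holds after applying any Hilbert–Schmidt operator. It holds in total variation if either the error or the regressor is Gaussian and the discarded components are replaced by independent noise. A half-sample bootstrap is then consistent in total variation as well.

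The main tool is a dimension-free bound of order $(\operatorname{tr}\Gamma/n)^{1/2}$ for $\widehat\Gamma^{1/2}-\Gamma^{1/2}$. It holds in each direction under bounded kurtosis, and in operator norm for sub-Gaussian regressors. For regressors that are only bounded, the worst case in a direction is larger by the exact order $\log\log n$. Finally, in the Gaussian model with known error variance and a covariance known only up to a relative error, we compute the limiting Le Cam deficiency with respect to white noise. It is positive, and FPCR attains it.

## 1 Introduction

### 1.1 Background

Scalar-on-function regression (SoFR) relates a real response to a random element $X$ of a Hilbert space $\mathbb H$ through a slope $\beta\in\mathbb H$. Its standard estimator $\hat\beta_J$ is least squares on the first $J$ sample principal components (Cardot et al., 1999). Under regularity conditions, this estimator attains minimax rates (Cai and Hall, 2006; Hall and Horowitz, 2007). Its distribution is harder to describe. Cardot et al. (2007) showed that no scalar multiple of $\hat\beta_J-\beta$ has a nondegenerate limit in $\mathbb H$.

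Yeon (2026) proposed scaling by the truncated square root $\widehat\Gamma_J^{1/2}$ of the sample covariance operator. That paper approximates the conditional law of $\sqrt{n/J}\,\widehat\Gamma_J^{1/2}(\hat\beta_J-\beta)$ by a Gaussian law and by a residual bootstrap. It assumes distinct, eventually convex eigenvalues, an eigengap condition, and $J^2\log J=o(\sqrt n)$.

### 1.2 Challenges

Those approximations center $\widehat\Gamma_J^{1/2}\hat\beta_J$ at $\widehat\Gamma_J^{1/2}\beta$, which changes with the sample and with $J$. The corresponding population parameter is the *standardized slope*
$$\theta\equiv\Gamma^{1/2}\beta .$$
It vanishes exactly when $\beta$ does, and $\|\theta\|^2$ is the explained variance.

It is also the signal in the white noise model of Meister (2011). He proved that SoFR is asymptotically equivalent to that model for Gaussian errors and a *known* regressor law, under decay and smoothness conditions. The related equivalences of Reiß (2008) and Jirak et al. (2026) also take the design law as known.

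When $\Gamma$ is unknown, inference on $\theta$ requires control of $\widehat\Gamma^{1/2}-\Gamma^{1/2}$. The spectrum of $\Gamma$ accumulates at zero, where the square root is not differentiable, and the usual tools fall short.

- The operator delta method (Cupidon et al., 2007) covers $(\widehat\Gamma+b)^{1/2}$ for fixed $b>0$.
- Hölder continuity of the square root gives the rate $n^{-1/4}$.
- The inequalities of Koltchinskii and Lounici (2017) and Liaw et al. (2017) compare the lengths of $\widehat\Gamma^{1/2}v$ and $\Gamma^{1/2}v$, but not the vectors themselves.

### 1.3 Contributions

First, we show that under bounded kurtosis, $\widehat\Gamma^{1/2}\beta$ is root-$n$ consistent and asymptotically normal, whatever the spectrum. For sub-Gaussian regressors, the same is true of $\widehat\Gamma^{1/2}$ in operator norm. The bounds fail for every smaller power of $\widehat\Gamma$, and they fail if bounded kurtosis is replaced by boundedness of $X$. We know of no earlier root-$n$ theory for the square root without spectral conditions. It may also be useful where covariance operators are compared through their square roots (Pigoli et al., 2014).

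Second, we find the limit law of the operator-scaled FPCR estimator around $\theta$. Its covariance is $\sigma^2I+\Sigma_\beta$, where the trace-class operator $\Sigma_\beta$ accounts for the estimated scaling. If the error or the regressor is Gaussian, the estimator completed by independent noise converges in total variation. All its measurable functionals can then be calibrated at once.

Third, we show that in the Gaussian model $\Sigma_\beta$ cannot be removed. When the covariance is uncertain, no transformation of the data gets asymptotically closer to Meister's white noise model, in the worst case, than FPCR does.

Several ingredients are borrowed. Completion by independent noise appears in Reiß (2008) and Meister (2011). The latter also contains the exact conditional white noise representation for Gaussian errors. Lemma C.1 follows the method of Koltchinskii and Mendelson (2015). The lower bound for bounded regressors adapts Menshov's example of an orthogonal series with large partial sums (see Kashin and Saakyan, 1989).

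The main new step is Lemma C.3. It bounds the effect of one observation on the square root by a maximal partial sum in the leave-one-out eigenbasis. Fourth moments control this maximum with no logarithmic loss.

### 1.4 Organization of the paper

Section 2 states the main results, Section 3 gives two applications, and Section 4 concludes. All proofs are in the Appendix.

## 2 Main results

### 2.1 SoFR models

Let $\mathbb H$ be a real, separable, infinite-dimensional Hilbert space. We observe $n\ge4$ independent copies $(X_i,Y_i)$ of
$$Y=\alpha+\langle\beta,X\rangle+\varepsilon .$$
Here $\mathsf E\|X\|^2<\infty$, and $\varepsilon$ is independent of $X$ with mean zero and variance $\sigma^2\in(0,\infty)$.

Write $x^{\otimes2}$ for the operator $v\mapsto\langle v,x\rangle x$. The covariance operator $\Gamma=\mathsf E(X-\mathsf EX)^{\otimes2}$ has eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$, with ties allowed, and eigenfunctions $\phi_j$. Put $\Pi_k=\sum_{j\le k}\phi_j^{\otimes2}$. We assume $\ker\Gamma=\{0\}$, except in Theorem 2.1(c).

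Fix any orthonormal basis and identify $\mathbb H$ with $\ell^2\subset\mathbb R^{\mathbb N}$. A *white noise* $W$ is a sequence of independent standard normal variables, independent of everything else. It does not lie in $\mathbb H$, but $\langle W,v\rangle$ is defined for $v\in\mathbb H$, and $AW\in\mathbb H$ for Hilbert–Schmidt $A$. We write $\mathsf{TV}(U,U')=\sup_B|\mathsf P(U\in B)-\mathsf P(U'\in B)|$.

### 2.2 FPCR estimator and half-sample bootstrap

Let $\widehat\Gamma=n^{-1}\sum_i(X_i-\bar X)^{\otimes2}$, with eigenpairs $(\hat\gamma_j,\hat\phi_j)$ chosen as measurable functions of $\widehat\Gamma$. Put
$$\widehat\Gamma_J^{p}=\sum_{j\le J}\hat\gamma_j^p\hat\phi_j^{\otimes2},\qquad \widehat\Pi_J=\widehat\Gamma_J^0,\qquad \widehat\Delta=n^{-1}\sum_i(X_i-\bar X)Y_i .$$
The FPCR estimator is $\hat\beta_J=\widehat\Gamma_J^{-1}\widehat\Delta$, and its scaled version is $\hat\theta_J=\widehat\Gamma_J^{1/2}\hat\beta_J$. Let $\hat\sigma^2$ be the residual sum of squares divided by $n-1-J$. We study
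$$T_n=\frac{\sqrt n}{\hat\sigma}(\hat\theta_J-\theta),\qquad \bar T_n=T_n+(I-\widehat\Pi_J)W .$$
Thus $\bar T_n$ is the studentized error of the *completed* estimator $\hat\theta_J+\hat\sigma n^{-1/2}(I-\widehat\Pi_J)W$, which involves no unknown quantity.

For the bootstrap, split the sample into two groups by independent random signs $\omega_1,\dots,\omega_n$. Let $\widehat\Gamma_+$ and $\widehat\Gamma_-$ be their sample covariance operators, taken as zero for an empty group. With $b_n\to0$ and $nb_n^4\to\infty$, put
$$T_n^*=W+\frac{\sqrt n}{2\hat\sigma}\big(\widehat\Gamma_+^{1/2}-\widehat\Gamma_-^{1/2}\big)\check\beta,\qquad \check\beta=(\widehat\Gamma+b_n)^{-1}\widehat\Delta .$$

### 2.3 Gaussian and bootstrap limit results

We use the following conditions.

- **(K)** $\mathsf E\langle X-\mathsf EX,v\rangle^4\le L\langle\Gamma v,v\rangle^2$ for all $v\in\mathbb H$.
- **(T)** $J$ is a function of $\widehat\Gamma$ with $J\le\min(\operatorname{rank}\widehat\Gamma,\,n/2)$, and $J/n+n\hat\gamma_{J+1}=o_{\mathsf P}(1)$.
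- **(G)** At least one of $\varepsilon$ and $X$ is Gaussian.

Condition (K) is stronger than the bound on the kurtosis of each score in Yeon (2026). The two are equivalent when the scores are independent. Condition (G) allows any error law with finite variance, even a discrete one, when $X$ is Gaussian. Condition (T) can always be met.

**Proposition 2.1.** *The smallest minimizer of $J\operatorname{tr}\widehat\Gamma/n+n\hat\gamma_{J+1}$ over $0\le J\le n/2$ satisfies (T).*

To describe the limit, write $X^\circ=X-\mathsf EX$ and define
$$\psi_\beta(X)=\sum_j\Big\{\langle X^\circ,\phi_j\rangle\big\langle X^\circ,(\gamma_j^{1/2}+\Gamma^{1/2})^{-1}\beta\big\rangle-\tfrac12\gamma_j^{1/2}\langle\beta,\phi_j\rangle\Big\}\phi_j .$$
This element is centered and linear in $\beta$. By (K) and the Cauchy–Schwarz inequality,
$$\mathsf E\|\psi_\beta(X)\|^2\le L\sum_j\gamma_j\big\|\Gamma^{1/2}(\gamma_j^{1/2}+\Gamma^{1/2})^{-1}\beta\big\|^2\le L\operatorname{tr}\Gamma\,\|\beta\|^2. \tag{2.1}$$
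Let $\Sigma_\beta$ be its covariance operator, and let $G_\beta\sim\mathsf N(0,\Sigma_\beta)$. If $X$ is Gaussian, then with $\beta_j=\langle\beta,\phi_j\rangle$ and $c_{jk}=\gamma_j\gamma_k/(\gamma_j^{1/2}+\gamma_k^{1/2})^2$,
$$\langle\Sigma_\beta\phi_j,\phi_l\rangle=\mathbb I(j=l)\sum_kc_{jk}\beta_k^2+c_{jl}\beta_j\beta_l . \tag{2.2}$$

The first theorem concerns the scaling operator. The constant $C_L$ depends only on $L$.

**Theorem 2.1.**

*(a) (Bounded kurtosis) Under (K), for all $n$ and $\beta$,*
$$\mathsf E\big\|(\widehat\Gamma^{1/2}-\Gamma^{1/2})\beta\big\|^2\le C_L\frac{\operatorname{tr}\Gamma}{n}\|\beta\|^2 .$$
*Moreover, for every bounded deterministic sequence $\beta_n$,*
$$\sqrt n(\widehat\Gamma^{1/2}-\Gamma^{1/2})\beta_n=n^{-1/2}\sum_{i=1}^n\psi_{\beta_n}(X_i)+o_{\mathsf P}(1)\quad\text{in }\mathbb H. \tag{2.3}$$

*(b) (Sub-Gaussian regressors) Suppose that $\mathsf Ee^{\langle X^\circ,v\rangle}\le e^{L\langle\Gamma v,v\rangle/2}$ for all $v$. Then, for all $n$,*
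$$\mathsf E\|\widehat\Gamma^{1/2}-\Gamma^{1/2}\|_{\rm op}^2\le C_L\frac{\operatorname{tr}\Gamma}{n}.$$
*Moreover, $\sqrt n(\widehat\Gamma^{1/2}-\Gamma^{1/2})$ converges in distribution, in operator norm, to a centered Gaussian compact operator.*

*(c) (Bounded regressors) As $n\to\infty$,*
$$\sup\ n\,\mathsf E\big\|(\widehat\Gamma^{1/2}-\Gamma^{1/2})\beta\big\|^2\asymp(\log\log n)^2,$$
*where the supremum is over $\|\beta\|\le1$ and all centered laws with $\|X\|\le1$.*

The factor $\operatorname{tr}\Gamma$ cannot be improved, since (2.2) gives $\operatorname{tr}\Sigma_{\phi_1}\ge\operatorname{tr}\Gamma/4$. Part (b) strengthens the expectation bound of Koltchinskii and Lounici, on whose work it builds. Indeed, with $D=\widehat\Gamma^{1/2}-\Gamma^{1/2}$,
$$\|\widehat\Gamma-\Gamma\|_{\rm op}\le2\gamma_1^{1/2}\|D\|_{\rm op}+\|D\|_{\rm op}^2 .$$

**Remark.** The power $1/2$ is critical. Let $0<p<1/2$, and let $X$ be Gaussian with $\gamma_j=j^{-s}$, where $1<s<1/(2p)$. Since $\widehat\Gamma$ has rank less than $n$,
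$$\sum_{k\le2n}\|(\widehat\Gamma^p-\Gamma^p)\phi_k\|^2\ge n\gamma_{2n}^{2p}.$$
Hence $\max_{k\le 2n} n\,\mathsf E\|(\widehat\Gamma^p-\Gamma^p)\phi_k\|^2\to\infty$.

We now turn to FPCR. Put $T_\infty=W+G_\beta/\sigma$.

**Theorem 2.2.** *Suppose that (K) and (T) hold, and let $\beta\in\mathbb H$ be arbitrary.*

*(a) (Weak limit) For every Hilbert–Schmidt operator $A$, $AT_n$ converges in distribution in $\mathbb H$ to $AT_\infty$.*

*(b) (Total variation limit) If (G) also holds, then for every $R<\infty$,*
$$\sup_{\|\beta\|\le R}\mathsf{TV}(\bar T_n,T_\infty)\to0 .$$
*Without completion, $\sup_{\|\beta\|\le R}\mathsf{TV}(\Pi_kT_n,\Pi_kT_\infty)\to0$ for every deterministic $k=k_n$ with $\sum_{j\le k}\gamma_j^{-2}=O(n^2)$.*

*(c) (Bootstrap) With $\mathsf P^*$ denoting probability given the data,*
$$\sup_B|\mathsf P^*(T_n^*\in B)-\mathsf P(T_\infty\in B)|=o_{\mathsf P}(1).$$

Parts (a) and (b) are unconditional statements. They involve no factor $J^{-1/2}$, and $J$ may be of any order below $n$ that (T) allows. The residual bootstrap holds the regressors fixed, so it does not reproduce $\Sigma_\beta$.

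By the Cameron–Martin theorem, the law of $T_\infty$ is absolutely continuous with respect to that of $W$. So under the assumptions of (b), any sequence of events that is negligible for white noise is also negligible for $\bar T_n$.

## 3 Statistical applications

### 3.1 Confidence intervals for projections and explained variance

Under (K) and (T), Theorem 2.2(a),(c) gives asymptotically exact bootstrap intervals for $\langle\theta,v\rangle$, for every $v\ne0$. Their length is of order $n^{-1/2}$.

Quadratic functionals can be treated too. If $\mathbb H=L^2([0,1])$, then $\mathsf{var}\langle\beta,X\rangle=\int\theta(u)^2du$, so $\theta^2$ distributes the explained variance over the domain. This is a functional analogue of the scores of Zuber and Strimmer (2011). For a bounded self-adjoint $M$, such as multiplication by the indicator of a window, let
$$q=\langle M\theta,\theta\rangle,\qquad \hat q=\langle M\hat\theta_J,\hat\theta_J\rangle-\hat\sigma^2\operatorname{tr}(M\widehat\Pi_J)/n .$$

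**Theorem 3.1.** *Suppose that (K) and (T) hold and $\mathsf E\varepsilon^4<\infty$. Then $\sqrt n(\hat q-q)$ converges in distribution to*
$$\mathsf N\big(0,\,4\langle(\sigma^2I+\Sigma_\beta)M\theta,M\theta\rangle\big).$$
*The bootstrap law of $2\hat\sigma\langle T_n^*,M\hat\theta_J\rangle$ converges weakly to the same limit, in probability.*

### 3.2 The cost of an unknown covariance

Let $X$ and $\varepsilon$ be centered Gaussian, with $\alpha=0$ and $\sigma$ known. Fix an injective covariance operator $\Gamma_0$, a number $\eta\in(0,1)$ and a radius $R>0$. Let $\Theta$ consist of the pairs $(\Gamma,\beta)$ with $\|\beta\|<R$ and
$$(1-\eta')\Gamma_0\preceq\Gamma\preceq(1+\eta')\Gamma_0\quad\text{for some }\eta'<\eta .$$
The Le Cam deficiency of the regression experiment with respect to observing $\theta+\sigma n^{-1/2}W$ is
$$\delta_n=\inf_{\hat\vartheta}\ \sup_{(\Gamma,\beta)\in\Theta}\mathsf{TV}\big(\hat\vartheta,\ \theta+\sigma n^{-1/2}W\big).$$
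The infimum is over all randomized statistics with values in $\mathbb R^{\mathbb N}$.

**Theorem 3.2.** *In this model,*
$$\lim_{n\to\infty}\delta_n=\sup_{(\Gamma,\beta)\in\Theta}\mathsf{TV}(W+G_\beta/\sigma,\ W)\in(0,1).$$
*The limit is attained by $\hat\vartheta=\hat\theta_J+\sigma n^{-1/2}(I-\widehat\Pi_J)W$ with $J=n-1$, which does not use $\Gamma_0$, $\eta$ or $R$.*

The limit stays bounded away from zero as $\eta\downarrow0$. Thus any fixed relative uncertainty about $\Gamma$ destroys equivalence with the white noise model. The lower bound perturbs only finitely many coordinates, so it is not caused by rough slopes.

## 4 Conclusion

Under bounded kurtosis, the square root of the sample covariance operator obeys the delta method in every direction, although the square root is not differentiable at $\Gamma$. This gives the operator-scaled FPCR estimator a fixed target, a limit law and a bootstrap, without conditions on the spectrum or the slope.

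The results have three limitations. They concern $\theta$ and do not give confidence bands for $\beta$. The total variation statement is proved only under (G). We give no rate for the distributional convergence.

## Appendix A. Preliminaries

We may assume $\mathsf EX=0$. Replacing $(X,\beta)$ by $(tX,\beta/t)$, we may also assume $\operatorname{tr}\Gamma\le1$, with equality when proving the inequalities of Theorem 2.1(a),(b). Constants $C,c>0$ depend only on $L$. Put
$$\widetilde\Gamma=n^{-1}\sum_iX_i^{\otimes2}=\widehat\Gamma+\bar X^{\otimes2},\qquad Z=\widetilde\Gamma-\Gamma,\qquad D_a=(\widetilde\Gamma+a)^{1/2}-(\Gamma+a)^{1/2}.$$

For bounded $M\succeq0$, expand $\langle MX,X\rangle=\sum_j\langle X,M^{1/2}\phi_j\rangle^2$. Minkowski's inequality and (K) give
$$\mathsf E\langle MX,X\rangle^2\le L\{\operatorname{tr}(M\Gamma)\}^2 . \tag{A.1}$$
In particular, $\mathsf E\|Z\|_{\rm HS}^2\le L/n$. We also use the standard bound
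$$\|A^{1/2}-B^{1/2}\|_{\rm op}\le\|A-B\|_{\rm op}^{1/2},\qquad A,B\succeq0. \tag{A.2}$$

**Regularization levels.** Define
$$\rho(t)=\sum_j\frac{t\gamma_j}{t+\gamma_j},\qquad \Lambda(a)=\int_a^\infty\rho(t)t^{-3/2}dt .$$
Then $\rho\le1$ and $\Lambda(a)\le2a^{-1/2}$. By dominated convergence, $\rho(a)\to0$ and $a^{1/2}\Lambda(a)\to0$ as $a\to0$.

Let $K_0=2^{14}L$. Call $a$ *admissible* if $a\ge n^{-2}$ and $K_0\rho(a)\le na$. The value $K_0/n$ is always admissible. Taking $a=\tau/n$ and letting $\tau\to0$ slowly enough, we also obtain an eventually admissible sequence $a_n$ with
$$na_n\to0,\qquad \rho(a_n)/(na_n)\to0,\qquad \Lambda(a_n)/\sqrt n\to0 . \tag{A.3}$$

**Smoothing by white noise.** For random elements of $\mathbb H$, let $\mathsf d(U,U')$ be the infimum of $\mathsf E\min(1,\|U-U'\|)$ over couplings. This distance metrizes weak convergence. Since $\mathsf{TV}(W+h,W)=2\Phi(\|h\|/2)-1$ for $h\in\mathbb H$,
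$$\mathsf{TV}(W+U,W+U')\le\mathsf d(U,U'). \tag{A.4}$$

**Representation of the estimator.** For $\hat\gamma_j>0$, the vectors
$$u_j=\big(\langle X_i-\bar X,\hat\phi_j\rangle/\sqrt{n\hat\gamma_j}\big)_{i\le n}$$
are orthonormal and orthogonal to $\mathbf 1$. Extend them, using only the regressors, to an orthonormal basis $u_1,\dots,u_{n-1}$ of $\mathbf 1^\perp$. Put $\zeta_j=u_j^\top\boldsymbol\varepsilon$ and $r_j=\sqrt{n\hat\gamma_j}\langle\beta,\hat\phi_j\rangle$, so that $u_j^\top\mathbf Y=r_j+\zeta_j$. Then
$$\sqrt n(\hat\theta_J-\theta)=V+U,\qquad V=\sqrt n(\widehat\Gamma_J^{1/2}-\Gamma^{1/2})\beta,\qquad U=\sum_{j\le J}\zeta_j\hat\phi_j. \tag{A.5}$$
Let a double prime denote the coordinates $j>J$. Then
$$\hat\sigma^2=\frac{\|r''+\zeta''\|^2}{n-1-J},\qquad \|r''\|^2=n\|(\widehat\Gamma^{1/2}-\widehat\Gamma_J^{1/2})\beta\|^2\le n\hat\gamma_{J+1}\|\beta\|^2 . \tag{A.6}$$

## Appendix B. Proof of the theorems

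We use three results from Appendix C. Lemma C.1 supplies an event $\Omega$ on which the sample covariance is bounded below. Lemma C.2 writes $D_a=\mathcal L_a-Q_a$, with $\mathcal L_a$ linear in $Z$. Lemma C.3 bounds variances.

### B.1 Proof of Theorem 2.1

**Centering.** Let $E_a=(\widetilde\Gamma+a)^{1/2}-(\widehat\Gamma+a)^{1/2}$. Since $0\preceq(A+a)^{1/2}-A^{1/2}\preceq\sqrt a$ for $A\succeq0$, and by (A.2),
$$\|\widehat\Gamma^{1/2}-\Gamma^{1/2}-D_a\|_{\rm op}\le\sqrt a+\|E_a\|_{\rm op}\le\sqrt a+\|\bar X\| . \tag{B.1}$$
Also $(\widetilde\Gamma+a)^{1/2}E_a+E_a(\widehat\Gamma+a)^{1/2}=\bar X^{\otimes2}$. Solving this equation in the two eigenbases gives
$$\|E_a\|_{\rm HS}^2\le\|\bar X\|^2\langle(\widetilde\Gamma+a)^{-1}\bar X,\bar X\rangle .$$
On $\Omega$, the last factor is at most $4\langle(\Gamma+a)^{-1}\bar X,\bar X\rangle$, which has mean $4\rho(a)/(na)$. Hence, by (A.3),
$$\sqrt{a_n}+\|E_{a_n}\|_{\rm op}=o_{\mathsf P}(n^{-1/2}). \tag{B.2}$$

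**Part (a).** Let $\|\beta\|\le1$ and $a=K_0/n$. Lemma C.2 gives $\|\mathsf ED_a\beta\|\le Cn^{-1/2}$. Lemma C.3 with $b=\infty$ gives $\mathsf{var}(D_a\beta)\le C/n$. The inequality follows from (B.1).

For (2.3), take $a=a_n$ and fix $b>0$. By (B.1) and (B.2), it suffices to treat $\sqrt nD_a\beta$. Uniformly in $\|\beta\|\le1$, we have three bounds.

1. By Lemmas C.2 and C.3 and (A.3), $n\,\mathsf E\|(D_a-D_b)\beta\|^2\le C\rho(b)+o(1)$.
2. By Lemma C.2, $\sqrt n\,\mathsf E\|D_b-\mathcal L_b\|_{\rm op}\le Lb^{-3/2}n^{-1/2}$.
3. The difference $\sqrt n\mathcal L_b\beta-n^{-1/2}\sum_i\psi_\beta(X_i)$ is a normalized sum of centered independent elements. Take $w$ from (C.1) with $a=0$. By (K) and (C.2), the $j$th coordinate has variance at most
$$L\gamma_j\sum_k\langle\beta,\phi_k\rangle^2w_{\gamma_j}(\gamma_k)^2\le\frac{6Lb\gamma_j}{b+\gamma_j}.$$
So the second moment of the difference is at most $6L\rho(b)$.

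Let $n\to\infty$ and then $b\to0$ to obtain (2.3). The argument depends on the law of $X$ only through $L$ and an upper bound for $\rho$. Therefore (2.3) also holds uniformly over Gaussian laws whose covariances are dominated by a fixed trace-class operator.

**Part (b).** The hypothesis implies (K), after enlarging $L$. Theorem 9 of Koltchinskii and Lounici (2017) concerns centered sub-Gaussian elements with covariance $\Sigma$. With $r=\operatorname{tr}\Sigma/\|\Sigma\|_{\rm op}$ and $x\ge1$, it bounds the operator norm error of the sample second moment by
$$C\|\Sigma\|_{\rm op}\big\{\sqrt{(r+x)/n}+(r+x)/n\big\}$$
with probability at least $1-e^{-x}$. Consequently, if $A$ is bounded and self-adjoint, $A\Gamma A\preceq I$, and $d=\operatorname{tr}(A\Gamma A)\le n$, then
$$(\mathsf E\|AZA\|_{\rm op}^4)^{1/4}\le C\sqrt{d/n}. \tag{B.3}$$

Let $a$ be admissible and $S_t=(\Gamma+t)^{-1}$. On $\Omega$, the formula for $Q_a$ gives
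$$\|Q_a\|_{\rm op}\le\frac4\pi\int_a^\infty t^{-1/2}\|S_t^{1/2}ZS_t^{1/2}\|_{\rm op}^2\,dt .$$
Off $\Omega$, we use $\|Q_a\|_{\rm op}\le n\|Z\|_{\rm op}$. Minkowski's inequality and (B.3), with $d=\rho(t)/t$ in the integral, yield
$$(\mathsf E\|Q_a\|_{\rm op}^2)^{1/2}\le C\{\Lambda(a)+1\}/n . \tag{B.4}$$

For the linear term, put $B=(\Gamma+a)^{1/2}$. For $m\in\mathbb Z$, let $P_m$ and $P_{\le m}$ be the spectral projections of $B$ for $(2^{-m-1},2^{-m}]$ and $(2^{-m-1},\infty)$. The block $H_m=P_{\le m}\mathcal L_aP_m$ satisfies $BH_m+H_mB=P_{\le m}ZP_m$. With $s=2^{-m}$, this reads
$$H_m=(B+s)^{-1}\{P_{\le m}ZP_m+H_m(s-B)P_m\}.$$
Since $\|(s-B)P_m\|_{\rm op}\le s/2$, we get
$$\|H_m\|_{\rm op}\le2s\|A_mZA_m\|_{\rm op},\qquad A_m=P_{\le m}B^{-1}.$$
By (B.3), $n\mathsf E\|H_m\|_{\rm op}^2\le C4^{-m}d_m$, where
$$d_m=\sum_j\frac{\gamma_j}{\gamma_j+a}\,\mathbb I\{4^{-m}<4(\gamma_j+a)\}\le\frac{\rho(a)}a\le n .$$
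Summing the geometric series for each $j$ gives
$$\sum_{m>l}4^{-m}d_m\le C\sum_j\min(\gamma_j,4^{-l})\le C\rho(4^{-l}).$$

Now
$$\mathcal L_a-P_{\le l}\mathcal L_aP_{\le l}=\sum_{m>l}H_m+\Big(\sum_{m>l}P_{\le m-1}H_m\Big)^*.$$
Since $H_mH_{m'}^*=0$ for $m\ne m'$, each of the two sums has squared norm at most $\sum_{m>l}\|H_m\|_{\rm op}^2$. Hence
$$n\,\mathsf E\|\mathcal L_a-P_{\le l}\mathcal L_aP_{\le l}\|_{\rm op}^2\le C\rho(4^{-l}). \tag{B.5}$$
Take $a=K_0/n$, and take $l$ so negative that $P_{\le l}=0$. Then (B.1), (B.4) and (B.5) prove the inequality.

Next take $a=a_n$. By (B.1), (B.2) and (B.4), $\sqrt n(\widehat\Gamma^{1/2}-\Gamma^{1/2}-\mathcal L_a)\to0$ in probability in operator norm. For fixed $l$ and large $n$, $P_{\le l}$ is the fixed finite-rank projection onto the eigenfunctions with $\gamma_j\ge4^{-l-1}$. So $\sqrt nP_{\le l}\mathcal L_aP_{\le l}$ converges to the corresponding block $\mathbb G_l$ of a centered Gaussian array. This array has the covariances of
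$$\langle X,\phi_j\rangle\langle X,\phi_k\rangle/(\gamma_j^{1/2}+\gamma_k^{1/2}).$$
By (B.5) and Fatou's lemma, $\mathbb G_l$ is Cauchy in mean square for the operator norm. Its limit $\mathbb G$ is therefore compact. Letting $l\to\infty$ in (B.5) shows that $\sqrt n\mathcal L_a$ converges in distribution to $\mathbb G$.

**Part (c), upper bound.** Take $a=1/n$, $A=(\widetilde\Gamma+a)^{1/2}$ and $B=(\Gamma+a)^{1/2}$, so that $AD_a+D_aB=Z$. Eigenvalues $s$ of $A$ and $t$ of $B$ satisfy $|\log s-\log t|\le\ell\equiv\log n$, and
$$(s+t)^{-1}=t^{-1}f(\log s-\log t),\qquad f(z)=(1+e^z)^{-1}.$$

Let $f_\ell(z)=f(z)\chi(z/\ell)$, where $\chi$ is smooth, compactly supported, and equal to one on $[-1,1]$. Then $\|f_\ell\|_1\le C\ell$ and $\|f_\ell'\|_1+\|f_\ell''\|_1\le C$. So $f_\ell(z)=\int h(y)e^{iyz}dy$ with $|h(y)|\le C\min(\ell,|y|^{-1},y^{-2})$, and $\int|h|\le C\log\ell$ for large $n$. In the complexification of $\mathbb H$,
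$$D_a\beta=\int h(y)A^{iy}ZB^{-1-iy}\beta\,dy .$$
The operator $A^{iy}$ is unitary. Since $\|X\|\le1$,
$$n\mathsf E\|ZB^{-1-iy}\beta\|^2\le\mathsf E|\langle X,B^{-1-iy}\beta\rangle|^2\le1 .$$
Minkowski's inequality and (B.1) give the bound.

**Part (c), lower bound.** Let $m=\lfloor\sqrt{\log n}\rfloor\ge2$ and
$$O_{uk}=\frac1{m\sin\{\pi(u-k+1/2)/m\}},\qquad 1\le u,k\le m .$$
Up to unimodular diagonal factors, this is the unitary matrix with entries $m^{-1}\sum_{l=0}^{m-1}e^{2\pi il(u-k+1/2)/m}$. So $O$ is orthogonal. Also $\sum_{k\le u}O_{uk}\ge\pi^{-1}\log u$.

Take an orthonormal family consisting of $e_k$ for $k\le m$, and $e_{u,v}$ for $u\le m$ and $v\le m^{4u+2}$. Draw $\nu$ uniformly from $\{1,\dots,m\}$, then $\nu'$ uniformly from $\{1,\dots,m^{4\nu+2}\}$, and draw independent signs $\omega,\omega'$. Set
$$X=\omega\sum_km^{-2k}O_{\nu k}e_k+\omega'e_{\nu,\nu'},\qquad \beta=m^{-1/2}\sum_ke_k .$$
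Then $\|X\|^2\le2$. The operator $\Gamma^{1/2}$ is diagonal, with eigenvalue $m^{-2k-1/2}$ on $e_k$ and $m^{-2u-3/2}$ on $e_{u,v}$.

The coordinate of $\psi_\beta(X)$ along $e_{\nu,\nu'}$ has absolute value
$$\Big|\sum_k\frac{O_{\nu k}}{1+m^{2(k-\nu)-1}}\Big|\ge\pi^{-1}\log\nu-2,$$
because the $k$th weight is within $m^{-|2(k-\nu)-1|}$ of $\mathbb I(k\le\nu)$. Hence $\mathsf E\|\psi_\beta(X)\|^2\ge c\log^2m$ for large $m$.

Work on the span of these vectors, where $\Gamma^{1/2}\succeq s\equiv m^{-3m}$. The operator $D=\widehat\Gamma^{1/2}-\Gamma^{1/2}$ satisfies
$$\widehat\Gamma^{1/2}D+D\Gamma^{1/2}=Z-\bar X^{\otimes2},\qquad \Gamma^{1/2}D+D\Gamma^{1/2}=Z-\bar X^{\otimes2}-D^2 .$$
The first equation gives $\|D\|_{\rm HS}\le\|Z-\bar X^{\otimes2}\|_{\rm HS}/s$. The second then shows that $D\beta-n^{-1}\sum_i\psi_\beta(X_i)$ has $L^2$ norm at most $Cs^{-3}/n=o(n^{-1/2})$. Dividing $X$ by $\sqrt2$ completes the proof. ∎

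### B.2 Proof of Proposition 2.1

The criterion is nondecreasing for $J\ge\operatorname{rank}\widehat\Gamma$, so the smallest minimizer does not exceed the rank. Fix $\tau\in(0,1/4)$ and let $k=\lfloor\tau n\rfloor$. Then
$$k\hat\gamma_{2k+1}\le\sum_{j>k}\hat\gamma_j\le\operatorname{tr}\{(I-\Pi_k)\widehat\Gamma\},$$
and the right side has mean at most $\sum_{j>k}\gamma_j\to0$. So the minimum of the criterion is at most $2\tau\operatorname{tr}\Gamma+o_{\mathsf P}(1)$. Since $\tau$ is arbitrary and $\operatorname{tr}\widehat\Gamma\to\operatorname{tr}\Gamma>0$, (T) follows. ∎

### B.3 Proof of Theorem 2.2

Suppose that the slopes $\beta_n$ converge weakly to $\beta$. The operators in (2.1) are compact, so dominated convergence gives $\mathsf E\|\psi_{\beta_n}(X)-\psi_\beta(X)\|^2\to0$. By (2.3), (A.6), (T) and the central limit theorem in $\mathbb H$,
$$V\ \text{and}\ G_{\beta_n}\ \text{both converge in distribution to}\ G_\beta . \tag{B.6}$$

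**Part (a).** We have $\|\zeta\|^2/n\to\sigma^2$, and $\|U\|^2$ has mean $\sigma^2J$ given the regressors. By (A.6), $\hat\sigma\to\sigma$ in probability.

Write $\langle U,v\rangle=h(v)^\top\boldsymbol\varepsilon$, where $h(v)=\sum_{j\le J}\langle v,\hat\phi_j\rangle u_j$ defines a linear contraction. Let $v=\Gamma^{1/2}v_0$. Then $\|v-\widehat\Gamma^{1/2}v_0\|=o_{\mathsf P}(1)$, and $h(\widehat\Gamma^{1/2}v_0)$ is within $\hat\gamma_{J+1}^{1/2}\|v_0\|$ of the vector $(n^{-1/2}\langle X_i-\bar X,v_0\rangle)_i$. Hence
$$\|h(v)\|\to\|v\|,\qquad \max_i|h_i(v)|\to0$$
in probability. By density, the same holds for every $v\in\mathbb H$.

The Lindeberg–Feller theorem shows that, given the regressors, the finite-dimensional laws of $U$ converge in probability to those of $\sigma W$. The conditional mean of $\|AU\|^2$ is at most $\sigma^2\|A\|_{\rm HS}^2$, so finite-rank approximation extends the convergence to $AU$. Since $V$ depends only on the regressors, (A.5) and (B.6) prove the claim.

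**Part (b).** By weak compactness of the ball, it suffices to consider weakly convergent sequences $\beta_n$. Lemma D.2 gives $\mathsf{TV}(\bar T_n,V/\sigma+W)\to0$. The first claim follows from (A.4) and (B.6).

For the second claim, take $a=a_n$. On $\Omega$, by (B.2) and (T),
$$\|\Gamma^{1/2}(I-\widehat\Pi_J)\|_{\rm op}\le2\|(\widetilde\Gamma+a)^{1/2}(I-\widehat\Pi_J)\|_{\rm op}\le2\|E_a\|_{\rm op}+2(\hat\gamma_{J+1}+a)^{1/2}=o_{\mathsf P}(n^{-1/2}).$$
Therefore $N=\Pi_k(I-\widehat\Pi_J)\Pi_k$ satisfies $0\preceq N\preceq o_{\mathsf P}(n^{-1})\sum_{j\le k}\gamma_j^{-1}\phi_j^{\otimes2}$. It follows that $\|N\|_{\rm HS}=o_{\mathsf P}(1)$.

When $\|N\|_{\rm HS}\le1/2$, put $V'=\widehat\Pi_J(I-N)^{-1}\Pi_kV$, and otherwise put $V'=0$. In the first case, $\|V'\|\le2\|V\|$ and $\Pi_kV'=\Pi_kV$. Use Lemma D.2 with $V'$, and apply $\Pi_k\widehat\Pi_J$ to both sides. This gives
$$\mathsf{TV}(\Pi_kT_n,\ \Pi_kV/\sigma+\Pi_k\widehat\Pi_JW)\to0 .$$
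The conditional covariance of $\Pi_k\widehat\Pi_JW$ is $\Pi_k-N$. Lemma D.1 with $F=(I-N)^{1/2}-I$ lets us replace this term by $\Pi_kW$. Conclude by (A.4) and (B.6).

**Part (c).** Put $\beta_n=(\Gamma+b_n)^{-1}\Gamma\beta$, which converges to $\beta$. Then
$$\check\beta-\beta_n=(\widehat\Gamma+b_n)^{-1}\{\widehat\Delta-\Gamma\beta-(\widehat\Gamma-\Gamma)\beta_n\}=O_{\mathsf P}(n^{-1/2}b_n^{-1}).$$
By (A.2), $\|\widehat\Gamma_+^{1/2}-\widehat\Gamma_-^{1/2}\|_{\rm op}=O_{\mathsf P}(n^{-1/4})$. Replacing $\check\beta$ by $\beta_n$ therefore changes $T_n^*$ by $O_{\mathsf P}(n^{-1/4}b_n^{-1})=o_{\mathsf P}(1)$ in $\mathbb H$.

Given the signs, each group is a sample from the law of $X$, of size $n/2+o_{\mathsf P}(n)$. Applying (2.3) to both groups gives
$$T_n^*-W=\sigma^{-1}n^{-1/2}\sum_i\omega_i\psi_\beta(X_i)+o_{\mathsf P}(1).$$
Given the data, the normalized sum converges in distribution to $G_\beta$ almost surely. Indeed, Lindeberg's theorem handles finitely many coordinates, and the law of large numbers controls the variance of the rest. By Markov's inequality, the remainder is also conditionally negligible in probability. Apply (A.4) conditionally. ∎

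### B.4 Proof of Theorem 3.1

By (A.5),
$$\sqrt n(\hat q-q)=2\langle M\theta,V+U\rangle+n^{-1/2}\big\{\langle M(V+U),V+U\rangle-\hat\sigma^2\operatorname{tr}(M\widehat\Pi_J)\big\}.$$
For a fixed symmetric matrix $A$, $\mathsf{var}(\boldsymbol\varepsilon^\top A\boldsymbol\varepsilon)\le2\mathsf E\varepsilon^4\|A\|_{\rm HS}^2$. Applied conditionally, and together with (A.6), this gives
$$\langle MU,U\rangle=\sigma^2\operatorname{tr}(M\widehat\Pi_J)+O_{\mathsf P}(\sqrt J),\qquad \hat\sigma^2=\sigma^2+O_{\mathsf P}(n^{-1/2}).$$
Also $\langle MV,V+2U\rangle=O_{\mathsf P}(1)$. The term in braces is therefore $O_{\mathsf P}(1+\sqrt J)=o_{\mathsf P}(\sqrt n)$. Theorem 2.2(a) gives the limit of the first term.

Finally, $\|\hat\theta_J-\theta\|^2=O_{\mathsf P}\{(1+J)/n\}=o_{\mathsf P}(1)$. So Theorem 2.2(c) gives the bootstrap claim. ∎

### B.5 Proof of Theorem 3.2

**Upper bound.** With $J=n-1$, (A.5) shows that $\sqrt n(\hat\vartheta-\theta)/\sigma$ has exactly the law of $W+V/\sigma$, where $V=\sqrt n(\widehat\Gamma^{1/2}-\Gamma^{1/2})\beta$. Since $\Gamma\preceq2\Gamma_0$, expansion (2.3) is uniform on $\Theta$.

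The central limit theorem for $\psi_\beta$ is uniform too. In the eigenbasis of $\Gamma$, the coordinates beyond $m$ have total variance at most $3R^2\sum_{j>m}\gamma_j$, which is uniformly small. The first $m$ coordinates are centered products of two Gaussian variables, with uniformly bounded third absolute moments. Hence $\sup_\Theta\mathsf d(V/\sigma,G_\beta/\sigma)\to0$, and (A.4) gives the upper bound.

**Lower bound.** Fix $(\Gamma,\beta)\in\Theta$ and $m$. In the eigenbasis of $\Gamma$, vary only the leading $m\times m$ block of $\Gamma$ and the first $m$ coordinates of $\beta$. Small variations stay in $\Theta$. The rest of $X$ is independent of $\Pi_mX$, has a fixed law, and makes a known contribution to $Y$.

This submodel is an $m$-dimensional Gaussian regression with unknown design covariance. It is differentiable in quadratic mean with nonsingular information. Least squares and the sample second moment matrix are efficient and asymptotically independent. By the delta method, the efficient limit law for estimating $\Pi_m\theta/\sigma$ is that of
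$$\Pi_mW+G^{(m)}/\sigma,\qquad G^{(m)}=\Pi_mG_{\Pi_m\beta}.$$

Let $B\subset\mathbb R^m$ be the set where the density of $\Pi_mW$ is at least the density of this law. It is convex and symmetric, so the loss $\mathbb I_{B^c}$ is bowl-shaped. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) says that no estimator has smaller asymptotic local maximal risk, for such a loss, than the efficient law. Randomization is covered by attaching an independent uniform variable to each observation.

Apply the theorem to $\Pi_m\hat\vartheta$, set to zero when the defining series diverge. We obtain
$$\liminf_n\delta_n\ge\mathsf P(\Pi_mW\in B)-\mathsf P(\Pi_mW+G^{(m)}/\sigma\in B)=\mathsf{TV}(W+G^{(m)}/\sigma,W).$$
Let $m\to\infty$, using (2.1) and (A.4), and then take the supremum over $\Theta$.

The limit is positive because (2.2) gives $\Sigma_\beta\ne0$ for $\beta\ne0$. It is less than one because
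$$\mathsf{TV}(W+G_\beta/\sigma,W)\le\mathsf E\big[2\Phi\{\|G_\beta\|/(2\sigma)\}-1\big]$$
and $\mathsf E\|G_\beta\|^2$ is bounded on $\Theta$. ∎

## Appendix C. Functional calculus

Throughout this section, (K) holds and $a$ is admissible unless stated otherwise. Put $\widetilde\Gamma_{(n)}=n^{-1}\sum_{i<n}X_i^{\otimes2}$.

**Lemma C.1.** *There is an event $\Omega$, depending only on $X_1,\dots,X_{n-1}$, with $\mathsf P(\Omega^c)\le e^{-cn}$, on which*
$$\widetilde\Gamma+t\succeq\widetilde\Gamma_{(n)}+t\succeq(\Gamma+t)/4\qquad\text{for all }t\ge a .$$

*Proof.* Let $\xi=(\Gamma+a)^{-1/2}X$ and $\varphi(y)=\min(y^2,8L)$. For $\|v\|\le1$, (K) gives $\mathsf E\varphi(\langle\xi,v\rangle)\ge\mathsf E\langle\xi,v\rangle^2-1/8$. Put
$$F=\sup_{\|v\|\le1}\Big\{\mathsf E\varphi(\langle\xi,v\rangle)-\frac1{n-1}\sum_{i<n}\varphi(\langle\xi_i,v\rangle)\Big\}.$$
We have $\mathsf E\|\xi\|^2=\rho(a)/a\le n/K_0$. Symmetrization and contraction give
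$$\mathsf EF\le4\{8L\,\mathsf E\|\xi\|^2/(n-1)\}^{1/2}\le1/8 .$$
By the bounded differences inequality, $\Omega=\{F\le3/8\}$ has the stated probability. On $\Omega$,
$$(n-1)^{-1}\sum_{i<n}X_i^{\otimes2}+a\succeq(\Gamma+a)/2 .$$
The claim follows because $(n-1)/n\ge1/2$. ∎

Write $S_t=(\Gamma+t)^{-1}$ and $\widetilde S_t=(\widetilde\Gamma+t)^{-1}$.

**Lemma C.2.** *For every $a>0$, $D_a=\mathcal L_a-Q_a$, where*
$$\langle\mathcal L_a\phi_j,\phi_k\rangle=\frac{\langle Z\phi_j,\phi_k\rangle}{\sqrt{\gamma_j+a}+\sqrt{\gamma_k+a}},\qquad Q_a=\frac1\pi\int_a^\infty\sqrt{t-a}\;S_tZ\widetilde S_tZS_t\,dt\succeq0,$$
*and $\|Q_a\|_{\rm op}\le\min(a^{-1/2}\|Z\|_{\rm op},\,a^{-3/2}\|Z\|_{\rm op}^2)$. For admissible $a$,*
$$\|\mathsf ED_a\|_{\rm op}\le C\{\Lambda(a)+1\}/n .$$

*Proof.* The integral formula for the square root gives
$$D_a=\pi^{-1}\int_a^\infty\sqrt{t-a}\,(S_t-\widetilde S_t)\,dt .$$
The decomposition follows from $S_t-\widetilde S_t=S_tZ\widetilde S_t=S_tZS_t-S_tZ\widetilde S_tZS_t$. Both resolvents have norm at most $1/t$. So $D_a$ and $\mathcal L_a$ have norm at most $\|Z\|_{\rm op}/(2\sqrt a)$, and the two deterministic bounds follow.

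Since $\mathsf ED_a=-\mathsf EQ_a$ and $Q_a\succeq0$, it suffices to bound $\mathsf E\langle Q_av,v\rangle$ for unit vectors $v$. On $\Omega$, we have $\widetilde S_t\preceq4S_t$. By (A.1),
$$\mathsf E\|S_t^{1/2}ZS_tv\|^2\le n^{-1}\mathsf E\big[\langle S_tX,X\rangle\langle X,S_tv\rangle^2\big]\le\frac{L\rho(t)}{nt^2}.$$
So $\Omega$ contributes at most $C\Lambda(a)/n$. Its complement contributes at most $\{L\,\mathsf P(\Omega^c)/(na)\}^{1/2}\le C/n$. ∎

For a random element $F$, write $\mathsf{var}(F)=\mathsf E\|F-\mathsf EF\|^2$. Put $D_\infty=0$ and $\rho(\infty)=\operatorname{tr}\Gamma$.

**Lemma C.3.** *For $a\le b\le\infty$ and $\|\beta\|\le1$,*
$$n\,\mathsf{var}\{(D_a-D_b)\beta\}\le C\{\rho(b)+n^{-1}\}.$$

*Proof.* Let $f(u)=\sqrt{u+a}-\sqrt{u+b}$. When $b=\infty$, omit the second term here and in (C.1), and read $b/(u+b)$ as one. Put $A=\widetilde\Gamma_{(n)}$, $x=X_n$ and $A'=A+x^{\otimes2}/n$. By the Efron–Stein inequality, the left side of the claim is at most
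$$n^2\,\mathsf E\|\{f(A')-f(A)\}\beta\|^2 .$$

*Step 1: a formula for the increment.* Write the finite spectral decompositions $A=\sum_vvP_v$ and $A'=\sum_uuP'_u$, including the eigenvalue zero. Since $(u-v)P'_uP_v=n^{-1}P'_ux^{\otimes2}P_v$,
$$nP'_u\{f(A')-f(A)\}\beta=(P'_ux)\sum_vw_u(v)z_v,\qquad z_v=\frac{\langle x,P_v\beta\rangle}{\sqrt{v+a}},$$
where
$$w_u(v)=\frac{\sqrt{v+a}}{\sqrt{u+a}+\sqrt{v+a}}-\frac{\sqrt{v+a}}{\sqrt{u+b}+\sqrt{v+b}} . \tag{C.1}$$

*Step 2: the variation of the weights.* Let $\|w\|_{\rm var}$ be $|w(0)|$ plus the total variation of $w$ on $[0,\infty)$. Both fractions in (C.1) increase in $v$ and lie in $[0,1]$, so $\|w_u\|_{\rm var}\le2$. Also
$$w_u(v)=\int_a^b\sqrt{\frac{v+a}{v+t}}\cdot\frac{dt}{2\sqrt{u+t}\,(\sqrt{u+t}+\sqrt{v+t})}.$$
The first factor increases in $v$ and is at most one. The second decreases in $v$ and is at most $1/\{2(u+t)\}$. Hence $\|w_u\|_{\rm var}\le\int_a^b(u+t)^{-1}dt\le b/u$. Combining the two bounds,
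$$\sup_vw_u(v)^2\le\|w_u\|_{\rm var}^2\le\frac{6b}{u+b}. \tag{C.2}$$
This step is also valid for $a=0$ and $u>0$.

Let $z^*=\max_r|\sum_{v\ge r}z_v|$. Summation by parts gives $|\sum_vw_u(v)z_v|\le\|w_u\|_{\rm var}\,z^*$. Sum the squares over $u$, and use $A'\succeq A$, to get
$$n^2\|\{f(A')-f(A)\}\beta\|^2\le6(z^*)^2\big\langle b(A+b)^{-1}x,x\big\rangle . \tag{C.3}$$
The spectral data of $A'$, which depend on $x$, no longer appear.

*Step 3: the maximal inequality.* Condition on $X_1,\dots,X_{n-1}$, and let
$$\kappa=\|(A+a)^{-1/2}\Gamma(A+a)^{-1/2}\|_{\rm op}.$$
By (K), for every set $\mathcal I$ of eigenvalues,
$$\mathsf E\Big(\sum_{v\in\mathcal I}z_v\Big)^4\le L\kappa^2\Big(\sum_{v\in\mathcal I}\|P_v\beta\|^2\Big)^2 .$$
We use the following case of Theorem 1 of Móricz (1976), which requires no independence. If $p_k\ge0$ and $\mathsf E(\sum_{k\in\mathcal I}z_k)^4\le(\sum_{k\in\mathcal I}p_k)^2$ for every interval $\mathcal I$, then the maximal partial sum has fourth moment at most an absolute constant times $(\sum_kp_k)^2$.

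Hence $\mathsf E(z^*)^4\le C\kappa^2$. By the Cauchy–Schwarz inequality and (A.1), the conditional mean of the right side of (C.3) is at most
$$C\kappa\operatorname{tr}\{b(A+b)^{-1}\Gamma\}.$$
On $\Omega$, we have $\kappa\le4$ and the trace is at most $4\rho(b)$. Off $\Omega$, we have $\kappa\le1/a\le n^2$ and the trace is at most one. The unconditional mean is thus at most $C\{\rho(b)+n^2e^{-cn}\}$. ∎

## Appendix D. Ancillary lemmas

**Lemma D.1.** *Let $g\sim\mathsf N(0,I_d)$, and let $F:\mathbb R^d\to\mathbb R^d$ have Lipschitz constant at most $1/2$. Then*
$$\mathsf{TV}(g+F(g),g)^2\le\mathsf E\|F(g)\|^2+\mathsf E\|\nabla F(g)\|_{\rm HS}^2 .$$

*Proof.* This is a standard computation. The map $x\mapsto x+F(x)$ is a bi-Lipschitz bijection. By a change of variables and Gaussian integration by parts, the relative entropy of the law of $g+F(g)$ with respect to that of $g$ is
$$\mathsf E\{\|F\|^2/2+\operatorname{tr}\nabla F-\log\det(I+\nabla F)\}.$$
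The power series of the logarithm bounds the last two terms together by $\|\nabla F\|_{\rm HS}^2$. Apply Pinsker's inequality. ∎

**Lemma D.2.** *Suppose that (T) and (G) hold and that the slopes are bounded in $n$. Let $V'=O_{\mathsf P}(1)$ be an $\mathbb H$-valued function of $\widehat\Gamma$. Given $\widehat\Gamma$, the total variation distance between*
$$\hat\sigma^{-1}(V'+U)+(I-\widehat\Pi_J)W\qquad\text{and}\qquad V'/\sigma+W$$
*is $o_{\mathsf P}(1)$.*

*Proof.* We first represent $\zeta$ as $g/s$, where $g\sim\mathsf N(0,I_{n-1})$ is independent of $\widehat\Gamma$. For Gaussian errors, this holds with $s=1/\sigma$.

For Gaussian regressors, $\widehat\Gamma$ has rank $n-1$ almost surely. Apply to the sample of regressors an orthogonal $n\times n$ matrix that fixes $\mathbf 1$. This preserves the law of the sample, leaves $\widehat\Gamma$ unchanged, and rotates the $u_j$. So $(u_j)$ is a uniformly distributed orthonormal basis of $\mathbf 1^\perp$, independent of $(\widehat\Gamma,\boldsymbol\varepsilon)$. The representation then holds with
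$$s=\|g\|/\varrho,\qquad \varrho=\|\boldsymbol\varepsilon-\bar\varepsilon\mathbf 1\|,$$
where $g$, $\varrho$ and $\widehat\Gamma$ are independent.

Condition on $\widehat\Gamma$ and $g''$, and in the second case also on $\varrho$. Then $x=\sum_{j\le J}g_j\hat\phi_j+(I-\widehat\Pi_J)W$ is a white noise. By (A.6),
$$\hat\sigma^{-1}=s\lambda(s),\qquad \lambda(s)=\sqrt{n-1-J}\,/\,\|sr''+g''\| .$$
The first element in the lemma therefore equals $V'/\sigma+x+F(x)$, where
$$F(x)=\{\lambda(s)-1\}\widehat\Pi_Jx+\{s\lambda(s)-\sigma^{-1}\}V' .$$
This map acts within the finite-dimensional span of $\hat\phi_1,\dots,\hat\phi_J$ and $V'$.

In the second case, $s=(\|\widehat\Pi_Jx\|^2+\|g''\|^2)^{1/2}/\varrho$ depends on $x$. In this formula, replace $\|\widehat\Pi_Jx\|^2$ by its minimum with $\sqrt{Jn}$. This changes $F$ with conditional probability at most $\sqrt{J/n}$. In both cases we then have, uniformly in $x$,
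$$s=\sigma^{-1}+o_{\mathsf P}(1),\qquad \|\nabla s\|=O_{\mathsf P}(n^{-1/2}),$$
and $\nabla s=0$ when $\|\widehat\Pi_Jx\|>\sqrt n$.

Since $\|g''\|=\sqrt{n-1-J}+O_{\mathsf P}(1)$ and $\|r''\|=o_{\mathsf P}(1)$, both $\lambda(s)-1$ and $\lambda'(s)$ are $O_{\mathsf P}(n^{-1/2})$. So $\nabla F$ equals $\{\lambda(s)-1\}\widehat\Pi_J$ plus a rank-one operator of norm $O_{\mathsf P}(n^{-1/2})$. It follows that
$$\sup_x\|\nabla F(x)\|_{\rm HS}^2=O_{\mathsf P}\{(J+1)/n\}=o_{\mathsf P}(1).$$
The conditional mean of $\|F(x)\|^2$ is $O_{\mathsf P}(J/n)+o_{\mathsf P}(1)$. Apply Lemma D.1, and average over the conditioning variables other than $\widehat\Gamma$. ∎
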